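\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\krelu}{\kappa_{\mathrm{ReLU}}}
\DeclareMathOperator{\sign}{sign}

\title{On the Sharp Constant for the Number of Regions of\\ Deep Piecewise Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of linear regions of a continuous and piecewise-linear (CPWL) neural network (NN) is at most a product of arrangement bounds, one per layer. For wide NNs with $d$ inputs, the known constructions miss this product by a factor $d^d/d!$ in every layer but the last. In this work, we remove this gap. We first show that the product bound of Goujon, Etemadi, and Unser is attained asymptotically as soon as width times activation complexity grows, and that it is attained exactly by a class of narrow architectures. The asymptotic result extends to wide ReLU and Maxout NNs. In particular, the maximal number of regions of a ReLU NN with $L$ layers of width $W$ is asymptotic to $(W^d/d!)^L$, with a relative error $O(\log W/W)$ per layer. We then prove a new upper bound for two inputs and odd widths. In that case, the ratio of the true maximum to the product bound is $\exp(-\Theta(L/W))$.
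\end{abstract}

\section{Introduction}

A feedforward neural network (NN) of depth $L$ computes a composition
\begin{equation}\label{eq:nn}
x\mapsto (f_L\circ\cdots\circ f_1)(x),\qquad f_\ell\colon\R^{d_\ell}\to\R^{d_{\ell+1}}.
\end{equation}
With ReLU, Maxout \cite{Goodfellow}, or linear-spline \cite{Unser} activations, this mapping is continuous and piecewise-linear (CPWL). The largest number of linear regions that an architecture can produce has served as a measure of its expressiveness since \cite{PMB,MPCB}; see \cite{Survey} for a survey. This number is known for a single layer. For deep NNs with several inputs, it has been approached from two sides. To compare the results, consider $d$ inputs and layers of $W\geq d$ units, each unit having $\kappa$ linear regions.

\begin{itemize}
\item \emph{Upper bounds from arrangements.} A layer cuts each existing region into at most $\sum_{j=0}^d\binom Wj(\kappa-1)^j$ parts, and these factors multiply. For ReLU NNs, this rests on the count of the cells of a hyperplane arrangement \cite{Zaslavsky,Raghu,Montufar17}. Refinements that track inactive neurons are given in \cite{Serra,HinzGeer,Hinz}; the one in \cite{Serra} coincides with the product when $W\geq 2d$. The product bound was extended to pointwise activations in \cite{HuZhang}, to Maxout NNs in \cite{MRZ}, and to arbitrary CPWL units by Goujon, Etemadi, and Unser \cite{GEU}.

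\item \emph{Lower bounds from sawtooth functions.} The construction of \cite{MPCB} splits a layer into $d$ groups, each of which folds one coordinate; see also \cite{Telgarsky}. Its refinements yield, for each layer but the last, the factor $(\lfloor W/d\rfloor+1)^d$ for ReLU NNs with $W\geq 3d$ \cite{Serra} and the factor $(W(\kappa-1)/d+1)^d$ for Maxout NNs with $W/d$ even \cite{MRZ}. The lower bounds of \cite{HuZhang,GEU} also fold coordinate by coordinate, as does the recent determination of the order of growth for Kolmogorov--Arnold networks \cite{SuLiu}.
\end{itemize}

The two sides meet for $d=1$. For $d\geq2$, they agree on the exponent of $W$ but not on the constant. Their ratio tends to $(d^d/d!)^{L-1}$ as $W\to\infty$, which is exponential in both the depth and the input dimension. To our knowledge, the correct constant was not known, even for ReLU NNs with two inputs and two layers. We show that it is the constant of the upper bound.

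Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item A lower bound for arbitrary CPWL architectures that matches the compositional upper bound of \cite{GEU} up to an explicit factor. This factor tends to one when the widths or the activation complexities grow, and it equals one for a class of narrow architectures (Theorem \ref{th:main}). A similar estimate holds for wide ReLU and Maxout NNs (Theorem \ref{th:maxout}).
\item A second construction for ReLU NNs, which reduces the relative error per layer from $O(W^{-1/2})$ to $O(\log W/W)$ (Theorem \ref{th:relu}).
\item An upper bound that is strictly smaller than the product for two inputs and odd widths $W\geq5$. It identifies the order of the error in that case (Theorem \ref{th:upper} and Corollary \ref{cr:planar}).
\end{enumerate}

Section \ref{sc:prelim} sets the notation and reduces the lower bounds to a count of the zeros of a single layer. Section \ref{sc:main} contains the general bounds, and Section \ref{sc:rate} examines the error term for ReLU NNs. The proofs are collected in the appendices.

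\section{Mathematical Preliminaries}\label{sc:prelim}

\subsection{CPWL NNs and Their Regions}

We write $[n]=\{1,\ldots,n\}$ and $t_+=\max(t,0)$. The \emph{cells} of a hyperplane arrangement are the open connected components of its complement. We count regions as in \cite{GEU}.

\begin{definition}[Number of convex linear regions]
A continuous function $f\colon\R^d\to\R^{d'}$ is CPWL if $\R^d$ is a finite union of closed convex sets with nonempty and pairwise disjoint interiors, on each of which $f$ is affine. The least possible number of such sets is the number of convex linear regions of $f$. An \emph{affine piece} of $f$ is an affine map that agrees with $f$ on a nonempty open set.
\end{definition}

A CPWL function has no more distinct affine pieces than maximal connected linear regions, and no more of those than convex linear regions. We prove all lower bounds for distinct affine pieces and all upper bounds for convex linear regions. The results therefore hold for each of the three counts.

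An \emph{architecture} consists of the dimensions in \eqref{eq:nn} and of vectors $\bk_\ell=(\kappa_{\ell,1},\ldots,\kappa_{\ell,d_{\ell+1}})$ of positive integers, called the activation complexities. It admits every NN in which the $k$th component of $f_\ell$ has at most $\kappa_{\ell,k}$ convex linear regions. The maximal number of convex linear regions of such an NN is denoted by $\kmax$.

We call the components of the layers \emph{units}. A \emph{deepspline} unit of complexity $\kappa$ has the form $x\mapsto\phi(w^Tx)$, where $\phi\colon\R\to\R$ is CPWL with at most $\kappa-1$ knots. A \emph{Maxout} unit of rank $\kappa$ is a maximum of $\kappa$ affine functions. A \emph{ReLU} unit has the form $x\mapsto(w^Tx+b)_+$ and has complexity $2$. Each of these classes is stable under affine changes of the input.

\subsection{The Product Bound}

For $\bk=(\kappa_1,\ldots,\kappa_N)$, let
\begin{equation}
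\beta^m(\bk)=\sum_{S\subset[N],\,|S|\leq m}\ \prod_{k\in S}(\kappa_k-1).
\end{equation}
When all entries equal $\kappa$, we write $\beta^m_N(\kappa)=\sum_{j=0}^m\binom Nj(\kappa-1)^j$. Throughout, $m_\ell=\min(d_1,\ldots,d_\ell)$. We rely on the two following results.

\begin{proposition}[{\cite[Sections 3.1 and 3.3]{GEU}}]\label{pr:known}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Consider $N$ families of parallel hyperplanes in $\R^m$, the $k$th of which has $\kappa_k-1$ members. If the directions and offsets are generic, then the arrangement has $\beta^m(\bk)$ cells.
\item Every architecture satisfies
\begin{equation}\label{eq:U}
\kmax\leq U:=\prod_{\ell=1}^L\beta^{m_\ell}(\bk_\ell).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
We do not use the compositional lower bound of \cite{GEU}, which needs a correction. It credits a sum of univariate functions of complexities $\kappa_k$ with $\sum_k\kappa_k$ pieces, whereas such a sum has at most $1+\sum_k(\kappa_k-1)$. For $L=1$, $(d_1,d_2)=(1,2)$, and $\bk_1=(2,2)$, the stated lower bound is $4$ while $U=3$. After correction, it has the same form as the Maxout lower bound quoted in the introduction.
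\end{remark}

\subsection{Folds}

When a layer sends many open sets onto a common one, whatever the later layers create there is replicated. This principle is due to \cite{PMB,MPCB}. We use a local form of it, in which the common set is an arbitrarily small neighborhood of the origin.

\begin{definition}[Fold]
A CPWL map $F\colon\R^m\to\R^{m'}$ is a \emph{fold of multiplicity $K$} if there are zeros $x_1,\ldots,x_K$ of $F$ and pairwise distinct surjective affine maps $F_1,\ldots,F_K$ such that $F=F_i$ near $x_i$. A family of units \emph{realizes} $F$ if $F$ is an affine function of their outputs.
\end{definition}

When $m'=m$, a zero is \emph{regular} if $F$ is affine and invertible near it. An invertible affine map has a single zero, so that any map with $K$ regular zeros is a fold of multiplicity $K$.

\begin{lemma}[Composition of folds]\label{lm:compose}
Suppose that, for each $\ell<L$, a layer $\tilde f_\ell\colon\R^{m_\ell}\to\R^{d_{\ell+1}}$ realizes a fold $\R^{m_\ell}\to\R^{m_{\ell+1}}$ of multiplicity $K_\ell$. Suppose also that $\tilde f_L\colon\R^{m_L}\to\R^{d_{L+1}}$ has $K_L$ distinct nonconstant affine pieces. Then, there are affine maps $A_\ell\colon\R^{d_\ell}\to\R^{m_\ell}$ such that the NN with layers $f_\ell=\tilde f_\ell\circ A_\ell$ has at least $K_1\cdots K_L$ distinct affine pieces.
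\end{lemma}

Lemma \ref{lm:compose} is proved in Appendix \ref{ap:compose}.

\section{Maximum Number of Regions of Deep CPWL NNs}\label{sc:main}

In view of Lemma \ref{lm:compose}, we look for layers that have a regular zero in almost every one of their regions. The proofs for this section are in Appendices \ref{ap:single} and \ref{ap:deep}.

\subsection{Single Layer: Folds of High Multiplicity}

For narrow layers, no region needs to be lost.

\begin{proposition}[Narrow layers]\label{pr:narrow}
If $N\leq m+1$ or $m=1$, then $N$ deepspline units of complexities $\kappa_1,\ldots,\kappa_N$ realize a fold $\R^m\to\R^{\min(m,N)}$ of multiplicity $\beta^m(\bk)$.
\end{proposition}

The cases $N\leq m$ and $m=1$ are the usual sawtooth construction. In a wide layer, that construction is wasteful because it uses only $m$ directions, and parallel hyperplanes do not meet. With more than $m$ directions, however, the sawtooth functions must share output coordinates and they perturb each other. We avoid this by confining each of them to a thin slab.

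For an integer $E\geq3$, let the \emph{localized sawtooth} $\psi_E\colon\R\to\R$ be affine between consecutive integers, with
\begin{equation}
\psi_E(j)=(-1)^j\quad\text{for } j=2,\ldots,E-1,\qquad \psi_E(t)=0\quad\text{for } t\notin(1,E).
\end{equation}
It has $E$ knots, and the jumps of its slope alternate in sign. For $0\leq E\leq2$, we set $\psi_E=0$.

\begin{proposition}[Wide layers]\label{pr:wide}
Let $M\geq m$ and let $E_1,\ldots,E_M$ be nonnegative integers. There are vectors $w_i\in\R^m$ with $\sum_{i=1}^M w_iw_i^T=I$, offsets $b_i\in\R$, signs $\theta_i\in\{-1,1\}$, and $\epsilon>0$ such that
\begin{equation}\label{eq:slab}
F(x)=x-\sum_{i=1}^M\theta_i\,\psi_{E_i}\!\left(\frac{w_i^Tx-b_i}{\epsilon}\right)w_i
\end{equation}
is a fold of multiplicity
\begin{equation}\label{eq:mult}
\sum_{S\subset[M],\,|S|\leq m}\ \prod_{i\in S}(E_i-2)_+.
\end{equation}
\end{proposition}

The term indexed by $S$ counts zeros at which exactly the slabs in $S$ overlap. By Proposition \ref{pr:known}(i), the same formula with $E_i$ in place of $(E_i-2)_+$ counts the cells of $M$ generic families of $E_i$ parallel hyperplanes. Localization thus costs two knots per direction.

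\subsection{Multiple Layers: Compositional Lower Bound}

Several units can share one direction. For $\bk=(\kappa_1,\ldots,\kappa_N)$, we set $\zeta^m(\bk)=\beta^m(\bk)$ if $N\leq m+1$ or $m=1$. Otherwise, $\zeta^m(\bk)$ is the maximum of \eqref{eq:mult} over all partitions of $[N]$ into $M\geq m$ nonempty groups $B_1,\ldots,B_M$, where
\begin{equation}
E_i=\sum_{k\in B_i}(\kappa_k-1).
\end{equation}

\begin{theorem}\label{th:main}
For every architecture,
\begin{equation}\label{eq:main}
\beta^{m_L}(\bk_L)\prod_{\ell=1}^{L-1}\zeta^{m_\ell}(\bk_\ell)\leq\kmax\leq U,
\end{equation}
and the lower bound holds already for deepspline NNs. If $\mu_\ell:=\min_k(\kappa_{\ell,k}-1)$ is positive for every $\ell<L$, then
\begin{equation}\label{eq:ratio}
\prod_{\ell=1}^{L-1}\left(1-2\sqrt{\frac{m_\ell}{d_{\ell+1}\,\mu_\ell}}\right)_+^{2m_\ell}\leq\frac{\kmax}{U}\leq1.
\end{equation}
\end{theorem}

The next corollary is immediate.

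\begin{corollary}\label{cr:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For fixed depth and input dimension, $\kmax/U\to1$ whenever $d_{\ell+1}\mu_\ell\to\infty$ for every $\ell<L$.
\item If each $\ell<L$ satisfies $d_{\ell+1}\leq m_\ell+1$ or $m_\ell=1$, then $\kmax=U$.
\end{enumerate}
\end{corollary}

We point out three features of these results.
\begin{itemize}
\item Width and activation complexity enter \eqref{eq:ratio} only through their product, so that either one suffices to close the gap.
\item The lower bound involves the same dimensions $m_\ell$ as the upper bound, whereas that of \cite{GEU} involves the smallest dimension of the whole NN. A narrow layer therefore has no effect on the factors of the layers that precede it.
\item The estimate is uniform in the dimension. The loss per layer and per dimension is small as soon as $d_{\ell+1}\mu_\ell/m_\ell$ is large. For coordinatewise folding of wide layers, this loss is $d/(d!)^{1/d}$, which tends to $\mathrm e$.
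\end{itemize}

\subsection{Application to Deepspline, Maxout, and ReLU NNs}

From now on, $d=d_1$ is the input dimension and $W_\ell=d_{\ell+1}\geq d$ is the width of the $\ell$th layer. All units have the same complexity $\kappa\geq2$, so that $U=\prod_{\ell}\beta^d_{W_\ell}(\kappa)$. The bounds are unchanged if a scalar affine output is appended, since a generic linear functional keeps finitely many distinct affine maps distinct.

\paragraph{Deepspline NNs} For $\kappa\geq3$, the partition into singletons in Theorem \ref{th:main} gives
\begin{equation}
\prod_{\ell=1}^L\beta^d_{W_\ell}(\kappa-2)\leq\kappa_{\mathrm{Deepspline}}\leq\prod_{\ell=1}^L\beta^d_{W_\ell}(\kappa).
\end{equation}
Hence, with two more knots per unit, pointwise activations produce at least as many regions as arbitrary multivariate ones.

\paragraph{Maxout and ReLU NNs} These units are convex, so that Theorem \ref{th:main} does not apply to them directly. They can nevertheless realize the map \eqref{eq:slab} near its zeros.

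\begin{theorem}\label{th:maxout}
Let $W_\ell\geq9d$ for every $\ell$. Let $\kappa_\star$ be the maximal number of regions of the Maxout NNs of rank $\kappa\geq2$ with these widths or, with $\kappa=2$, that of the ReLU NNs. Then,
\begin{equation}
\prod_{\ell=1}^{L-1}\left(1-2\sqrt{d/W_\ell}\right)^{2d}\leq\frac{\kappa_\star}{U}\leq1.
\end{equation}
In particular, for fixed $d$ and $L$, and uniformly in $\kappa$,
\begin{equation}
\kappa_\star\sim\prod_{\ell=1}^L\frac{\big((\kappa-1)W_\ell\big)^d}{d!}\qquad\text{as }\min_\ell W_\ell\to\infty.
\end{equation}
\end{theorem}

In this limit, the lower bounds of \cite{Serra,MRZ} are improved by the factor $(d^d/d!)^{L-1}$, and the constant cannot be improved further. At small widths, coordinatewise folding can remain the better choice.

\section{Rate of Convergence for ReLU NNs}\label{sc:rate}

For fixed $d$, Theorem \ref{th:maxout} leaves a relative error $O(W^{-1/2})$ per layer. This error balances two losses. Small groups waste a large share of their knots on localization, while large groups contain many parallel hyperplanes. We now show that the error can be made much smaller, but that it cannot always be removed.

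\subsection{A Faster Rate}

We identify $\R^d$ with the monic polynomials $p$ of degree $d$. The expression
\begin{equation}
p(j)_++p(j+1)_+-\big(p(j)+p(j+1)\big)_+
\end{equation}
vanishes unless $p$ changes sign between $j$ and $j+1$. Thus, at most $d$ of these expressions are nonzero at any input, and we obtain localization without parallel hyperplanes. A small perturbation of a vector-valued combination of them creates $2^d$ regular zeros near most polynomials with integer roots in a given range. The details are in Appendix \ref{ap:relu}.

\begin{theorem}\label{th:relu}
Let $d\geq2$ and $W_\ell>d$ for every $\ell$. The maximal number of regions of a ReLU NN satisfies
\begin{equation}\label{eq:relu}
\krelu\geq\beta^d_{W_L}(2)\prod_{\ell=1}^{L-1}\frac{W_\ell^d}{d!}\left(1-\frac{2d^3\log_2W_\ell}{W_\ell}\right)_+.
\end{equation}
If $d=2$ and $W_\ell\geq9$ is odd, then the $\ell$th factor of the product can be replaced by $(W_\ell-5)(W_\ell-7)/2$.
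\end{theorem}

For fixed $d$ and constant width $W\to\infty$, it follows that $\krelu\sim(W^d/d!)^L$ as long as $L=o(W/\log W)$. As a numerical example, take $d=2$ and $W=101$. The factor per layer rises from $2601$ in \cite{Serra} to $4512$, and the upper bound is $5152$.

\subsection{An Improved Upper Bound in the Plane}

For two generic layers of complexity $2$ to attain $U$ in the plane, the boundaries of any two units of the second layer must cross in every cell of the first. A parity obstruction prevents this.

\begin{proposition}\label{pr:parity}
Let $n\geq3$ be odd and let $h_1,\ldots,h_n$ be affine functions on $\R^2$ whose zero lines are in general position. Let $F=A+\sum_{k=1}^n(h_k)_+v_k$, where $A\colon\R^2\to\R^2$ is affine and the vectors $v_k\in\R^2$ are pairwise linearly independent. If every affine piece of $F$ is invertible, then at least $(n-3)/48$ cells of the arrangement contain no zero of $F$.
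\end{proposition}

\begin{theorem}\label{th:upper}
Consider the architecture with two inputs, $L$ layers of odd width $W\geq5$, and all activation complexities equal to $2$. Then,
\begin{equation}
\krelu\leq\kmax\leq\left(1-\frac1{125\,W}\right)^{\lfloor L/2\rfloor}U.
\end{equation}
\end{theorem}

Both results are proved in Appendix \ref{ap:upper}. In the same setting and for $W\geq9$, Theorem \ref{th:relu} gives
\[
\frac{\krelu}{U}\geq\left(\frac{(W-5)(W-7)}{W^2+W+2}\right)^{L-1}.
\]
The two estimates combine as follows.

\begin{corollary}\label{cr:planar}
There are absolute constants $c,C>0$ such that, for two inputs and $L\geq2$ layers of odd width $W\geq9$,
\begin{equation}
\mathrm e^{-CL/W}\leq\frac{\krelu}{U}\leq\mathrm e^{-cL/W}.
\end{equation}
For these NNs, the product bound is therefore asymptotically attained if and only if $L/W\to0$.
\end{corollary}

\section{Conclusion}

We have shown that the product of the single-layer maxima gives the maximal number of regions of a wide CPWL NN, leading constant included. This remains true when the units are restricted to be deepsplines, Maxout units, or ReLUs. For general CPWL units, the product is the exact maximum for a class of narrow architectures, but not for all architectures.

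We have not determined the exact maximum for wide NNs. We also do not know whether the logarithm in Theorem \ref{th:relu} is needed for $d\geq3$, nor whether Theorem \ref{th:upper} extends to even widths and to all dimensions. Finally, our constructions use finely tuned weights, and they have no bearing on the expected number of regions of the random NNs studied in \cite{GEU}.

\newpage
\appendix
\section*{Appendices}

\section{Proofs for Sections \ref{sc:prelim} and \ref{sc:main}}

\subsection{Composition of Folds}\label{ap:compose}

\begin{proof}[Proof of Lemma \ref{lm:compose}]
We first treat one composition. Let $G\colon\R^n\to\R^m$ be a fold of multiplicity $K$, equal to the surjective affine map $G_i$ on an open neighborhood $\Omega_i$ of its $i$th zero. Then, $\Omega=\bigcap_iG_i(\Omega_i)$ is an open neighborhood of $0$. Let $F$ be a CPWL map on $\R^m$ that agrees with distinct nonconstant affine maps $F_1,\ldots,F_{K'}$ near points $y_1,\ldots,y_{K'}$.

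The invertible affine maps $T$ of $\R^m$ such that $T^{-1}(y_j)\in\Omega$ for all $j$ form an open set. This set is nonempty because it contains all large dilations. For such a $T$ and each pair $(i,j)$, pick $x_{ij}\in\Omega_i$ with $T(G_i(x_{ij}))=y_j$. Near $x_{ij}$, we have that $F\circ T\circ G=F_j\circ T\circ G_i$.

For $(i,j)\neq(i',j')$, the identity $F_j\circ T\circ G_i=F_{j'}\circ T\circ G_{i'}$ is a system of affine equations in the coefficients of $T$. Some affine map $T$ violates it.
\begin{itemize}
\item If $j\neq j'$, take $T$ constant, equal to a point where $F_j$ and $F_{j'}$ differ.
\item If $j=j'$, choose $x$ with $G_i(x)\neq G_{i'}(x)$, and let $T$ send these two points to points where $F_j$ takes different values.
\end{itemize}
A generic $T$ in our open set therefore yields $KK'$ distinct affine pieces. If $F$ is a fold with zeros $y_j$ and surjective pieces $F_j$, then $F\circ T\circ G$ is a fold of multiplicity $KK'$.

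Now write the $\ell$th fold as $P_\ell\circ\tilde f_\ell$ with $P_\ell$ affine. Applying the above $L-1$ times gives maps $T_2,\ldots,T_L$. We conclude with $A_1=\mathrm{id}$ and $A_\ell=T_\ell\circ P_{\ell-1}$.
\end{proof}

\subsection{Single-Layer Constructions}\label{ap:single}

\begin{proof}[Proof of Proposition \ref{pr:narrow}]
Let $z_K$ interpolate linearly the values $(-1)^j$ at $j=0,\ldots,K$, with its first and last pieces extended to infinity. It has $K-1$ knots and $K$ regular zeros.

If $N\leq m$, then $x\mapsto(z_{\kappa_k}(x_k))_{k\in[N]}$ is a fold of multiplicity $\prod_k\kappa_k=\beta^m(\bk)$.

If $m=1$, let $K=1+\sum_k(\kappa_k-1)=\beta^1(\bk)$. The function $z_K$ is an affine function plus a combination of $K-1$ terms $(t-j)_+$. We give $\kappa_k-1$ of these terms to the $k$th unit, and the affine part to the first unit.

Let finally $N=m+1$. Put $h_k(x)=x_k$ for $k\leq m$ and $h_N(x)=1-\sum_{k\leq m}x_k$. For $\epsilon>0$, define $\phi_k$ as follows. It equals $t$ for $t\geq0$. It interpolates linearly the values $1-(-1)^j$ at the points $-j\epsilon$ for $j=0,\ldots,\kappa_k-1$, and its leftmost piece extends to $-\infty$. Thus, $\phi_k$ has one identity piece and $\kappa_k-1$ steep pieces, and each piece takes every value $\lambda\in(0,2)$ in the interior of its interval. Set
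\[
F(x)=\big(\phi_k(h_k(x))-\phi_N(h_N(x))\big)_{k\in[m]}.
\]
Select one piece of each $\phi_k$, with $r\geq1$ identity pieces among them. The corresponding affine map vanishes exactly when all selected pieces take a common value $\lambda$. This means that $h_k=\lambda$ for an identity piece and $h_k=\epsilon(\alpha_k\pm\lambda/2)$ for a steep piece, where $\alpha_k$ does not depend on $\epsilon$. For small $\epsilon$, the constraint $\sum_kh_k=1$ has a unique solution $\lambda=1/r+O(\epsilon)$, which lies in $(0,2)$. The affine map thus has a unique zero and is invertible, and it agrees with $F$ near this zero. Distinct selections give distinct zeros. Their number is $\prod_k\kappa_k-\prod_k(\kappa_k-1)=\beta^m(\bk)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:wide}]
\emph{Choice of the slabs.} Take $M$ vectors in $\R^m$, any $m$ of which are linearly independent. After multiplying each by $(\sum_iw_iw_i^T)^{-1/2}$, we also have that $\sum_iw_iw_i^T=I$. Let $h_i(x)=w_i^Tx-b_i$. For $S\subset[M]$ with $|S|\leq m$, let $V_S$ be the matrix with columns $(w_i)_{i\in S}$, and put
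\[
\Gamma_S=V_S^TV_S,\qquad y_S=\Gamma_S^{-1}(b_i)_{i\in S},\qquad x_S=V_Sy_S,
\]
with $x_\emptyset=0$. Then, $h_i(x_S)=0$ for $i\in S$. The entries $y_{S,i}$ of $y_S$ and the numbers $h_j(x_S)$ for $j\notin S$ are nonzero linear forms in $b$. We choose $b$ so that none of them vanishes, and we scale it so that $0<|y_{S,i}|<1$. The points $x_S$ are distinct because $h_j(x_S)=0$ exactly when $j\in S$.

\emph{Zeros near $x_S$.} Fix the signs $\theta_i$ and a set $S$. Let $t=(t_i)_{i\in S}$ satisfy $\theta_i\psi_{E_i}(t_i)=y_{S,i}$. Since $0<|y_{S,i}|<1$, the function $\theta_i\psi_{E_i}$ is affine near $t_i$, with a slope $\lambda_i\neq0$. Let $\Lambda=\mathrm{diag}(\lambda_i)_{i\in S}$, and consider
\[
x=x_S+\epsilon V_S\Gamma_S^{-1}z
\]
for $z$ in a small fixed neighborhood of $t$. For $i\in S$, we have that $h_i(x)/\epsilon=z_i$. For $j\notin S$, we have that $|h_j(x)|/\epsilon\to\infty$ as $\epsilon\to0$, so that the $j$th term of \eqref{eq:slab} vanishes near $x$ for small $\epsilon$. Hence,
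\[
F(x)=V_S\big(\epsilon\Gamma_S^{-1}z-\Lambda(z-t)\big).
\]
This vanishes at $z=(\Lambda-\epsilon\Gamma_S^{-1})^{-1}\Lambda t$, which tends to $t$ as $\epsilon\to0$. Near the corresponding point $x$, the map $F$ is affine with determinant
\[
\det(I-\epsilon^{-1}V_S\Lambda V_S^T)=\det(I-\epsilon^{-1}\Lambda\Gamma_S).
\]
This determinant is nonzero for small $\epsilon$ because $\Lambda\Gamma_S$ is invertible. For $S=\emptyset$, we simply have that $F(x)=x$ near $0$. There are finitely many pairs $(S,t)$, and for small $\epsilon$ they give distinct regular zeros.

\emph{Choice of the signs.} Let $n_i(y)$ be the number of solutions of $\psi_{E_i}(t)=y$. We have found
\begin{equation}\label{eq:count}
\sum_{|S|\leq m}\ \prod_{i\in S}n_i(\theta_iy_{S,i})
\end{equation}
regular zeros. The graph of $|\psi_{E_i}|$ consists of $(E_i-2)_+$ peaks of height one. Thus, $n_i(y)+n_i(-y)=2(E_i-2)_+$ for $0<|y|<1$. Since the $y_{S,i}$ do not depend on the signs, the average of \eqref{eq:count} over $\theta\in\{-1,1\}^M$ equals \eqref{eq:mult}. Some $\theta$ attains at least the average.
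\end{proof}

\subsection{Compositional Bounds}\label{ap:deep}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bound is Proposition \ref{pr:known}(ii). For the lower bound, we check the hypotheses of Lemma \ref{lm:compose}.

Consider a layer $\ell<L$, and write $m=m_\ell$, $N=d_{\ell+1}$, and $\bk=\bk_\ell$. If $N\leq m+1$ or $m=1$, we use Proposition \ref{pr:narrow}. Otherwise, take an optimal partition $B_1,\ldots,B_M$. Since $x=\sum_i(w_i^Tx)w_i$, the map \eqref{eq:slab} reads
\[
F(x)=\sum_{i=1}^M\Phi_i(w_i^Tx)\,w_i,\qquad \Phi_i(t)=t-\theta_i\psi_{E_i}\big((t-b_i)/\epsilon\big).
\]
The function $\Phi_i$ has at most $E_i$ knots. It is therefore a sum $\sum_{k\in B_i}\phi_k$ in which $\phi_k$ has at most $\kappa_k-1$ knots. In both cases, the layer realizes a fold of multiplicity $\zeta^m(\bk)$.

For the last layer, take units $\phi_k(w_k^Tx)$ where $\phi_k$ is convex and strictly increasing with $\kappa_{L,k}$ pieces, and where the directions and knots are generic. By Proposition \ref{pr:known}(i), there are $\beta^{m_L}(\bk_L)$ cells. They carry distinct nonconstant affine pieces. This proves \eqref{eq:main}.

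To prove \eqref{eq:ratio}, let $\mu=\min_k(\kappa_k-1)$ and $\eta=\sqrt{m/(N\mu)}$. We have to show that $\zeta^m(\bk)\geq(1-2\eta)^{2m}\beta^m(\bk)$ when $\eta<1/2$, $m\geq2$, and $N\geq m+2$. Set
\[
g_0=\frac1{\eta\mu}=\frac{\eta N}{m},\qquad g=\lceil g_0\rceil,\qquad M=\lfloor N/g\rfloor.
\]
If $g=1$, then $M=N$. If $g\geq2$, then $g\leq2g_0$, so that $mg\leq2\eta N<N$. In both cases, $M\geq m$.

Partition $[N]$ uniformly at random into $M-1$ groups of size $g$ and one group of the remaining size, which lies between $g$ and $2g-1$. Every group has $E_i\geq g\mu\geq1/\eta$, so that $E_i-2\geq(1-2\eta)E_i$. Call a subset of $[N]$ \emph{scattered} if its elements lie in distinct groups. By expanding $\prod_{i\in S}E_i$, we find that \eqref{eq:mult} is at least
\begin{equation}\label{eq:scattered}
(1-2\eta)^m\sum_{\substack{Q\subset[N]\text{ scattered}\\|Q|\leq m}}\ \prod_{k\in Q}(\kappa_k-1).
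\end{equation}
If $g=1$, every set is scattered. Otherwise, place the elements of a given $Q$ one at a time. The at most $m-1$ groups already in use contain at most $mg\leq2\eta N$ positions, so that the next element avoids them with probability at least $1-2\eta$. Thus, $Q$ is scattered with probability at least $(1-2\eta)^m$. The expectation of \eqref{eq:scattered} is then at least $(1-2\eta)^{2m}\beta^m(\bk)$, and some partition attains this value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:maxout}]
Consider a layer $\ell<L$ of width $W$. Let $\eta=\sqrt{d/W}\leq1/3$, let $g$ be the smallest even integer with $g\geq1/\eta$, and put $M=\lfloor(W-d)/g\rfloor$ and $E=g(\kappa-1)$. Since $d(g+1)/W\leq\eta+3\eta^2\leq2\eta$, we have that
\begin{equation}\label{eq:Mg}
(M-i)g\geq W-d(g+1)\geq(1-2\eta)W>0\qquad\text{for }0\leq i\leq d-1.
\end{equation}
In particular, $M\geq d$. We apply Proposition \ref{pr:wide} with $m=d$ and all $E_i$ equal to $E$.

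We realize the term $x$ of \eqref{eq:slab} with $d$ units. A Maxout unit can be affine. With ReLUs, we use $(x_i+c)_+-c$, where $c$ is so large that this equals $x_i$ near all the zeros that we count.

Next, $\psi_E(t)=\sum_{j=1}^Ec_j(t-j)_+$, where the $c_j$ alternate in sign. For $\kappa=2$, this is a combination of $g$ ReLUs. In general, $E/2=(g/2)(\kappa-1)$ coefficients have each sign. We can thus split the sum into $g$ parts, each with $\kappa-1$ coefficients of the same sign. Up to its sign, each part is a convex function with $\kappa$ pieces, which is a maximum of $\kappa$ affine functions.

Hence, $d+Mg\leq W$ units realize a fold of multiplicity $\sum_{j=0}^d\binom Mj(E-2)^j$. By \eqref{eq:Mg} and the inequality $E-2\geq(1-2\eta)g(\kappa-1)$, this multiplicity is at least
\[
\sum_{j=0}^d(1-2\eta)^{2j}\frac{W^j}{j!}(\kappa-1)^j\geq(1-2\eta)^{2d}\beta^d_W(\kappa).
\]

For Maxout NNs, we take the last layer from the proof of Theorem \ref{th:main}, whose units are convex. For ReLU NNs, we take $W_L$ hyperplanes in general position. Since $W_L>d$, their number of cells $\beta^d_{W_L}(2)$ is smaller than $2^{W_L}$, so that some sign pattern does not occur. We orient the hyperplanes so that this pattern is the one in which all units are inactive. The cells then carry distinct nonconstant affine pieces. Lemma \ref{lm:compose} and Proposition \ref{pr:known}(ii) give the two bounds.

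The asymptotic formula follows because $\beta^d_W(\kappa)=\big((\kappa-1)W\big)^d(1+O(1/W))/d!$ for fixed $d$, uniformly in $\kappa\geq2$.
\end{proof}

\section{Proof of the Faster Rate for ReLU NNs}\label{ap:relu}

We identify a point of $\R^d$ with the monic polynomial $p$ of degree $d$ that has these lower coefficients. Each $a_j=p(j)$ is then an affine function of the input. The hyperplanes $\{a_j=0\}$ form a classical cyclic arrangement; see \cite{Ziegler}.

Fix $q\geq1$ and consider the path graph on the nodes $0,\ldots,q+1$. We write $i\sim j$ for adjacent nodes and attach a vector $u_{ij}=u_{ji}\in\R^d$ to each edge $\{i,j\}$. Let
\[
v_j=\sum_{i\sim j}u_{ij},\qquad \bar v_j=\sum_{i\sim j}v_i,\qquad \bar a_j=\sum_{i\sim j}a_i,
\]
and define
\begin{equation}\label{eq:Feps}
F_\epsilon(p)=\sum_{j=0}^{q+1}(a_j+\epsilon\bar a_j)_+\,(v_j-\epsilon\bar v_j)-\sum_{\{i,j\}}(a_i+a_j)_+\,u_{ij},
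\end{equation}
where the second sum runs over the edges. This map is realized by $2q+3$ ReLU units, one per node and one per edge.

A \emph{marked set} is a set $R\subset[q]$ of $d$ elements, no two of them consecutive, together with a choice of $r^*\in\{r-1,r+1\}$ for each $r\in R$. We put $p_R(t)=\prod_{r\in R}(t-r)$ and $c_r=|p_R(r^*)|>0$. The marked set is \emph{feasible} if the vectors $(u_{rr^*})_{r\in R}$ form a basis and the solution $y$ of
\begin{equation}\label{eq:system}
\sum_{r\in R}y_ru_{rr^*}=\sum_{r\in R}c_rv_r
\end{equation}
satisfies $y_r>c_r$ for all $r\in R$.

\begin{lemma}\label{lm:feasible}
For small $\epsilon>0$, the map $F_\epsilon$ has at least as many regular zeros as there are feasible marked sets.
\end{lemma}

\begin{proof}
Fix a feasible marked set and let $\omega_r=\sign p_R(r^*)$. By Lagrange interpolation, the equations
\[
p(r)=-\epsilon\,\omega_ry_r,\qquad r\in R,
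\]
define affine coordinates $y$ on the monic polynomials of degree $d$. Let $y$ range over a fixed closed ball, centered at the solution of \eqref{eq:system}, on which $y_r>c_r$ for all $r$. On this ball, $p=p_R+O(\epsilon)$.

We first determine the signs of the pre-activations for small $\epsilon$. Let $r^\circ=2r-r^*$ be the other neighbor of $r$. Since $r$ is the only root of $p_R$ in $[r-1,r+1]$, the sign of $p_R(r^\circ)$ is $-\omega_r$.
\begin{itemize}
\item The unit of a node $j\notin R$ has the sign of $p_R(j)$.
\item The unit of a node $r\in R$ has the sign $-\omega_r$, because
\[
a_r+\epsilon\bar a_r=-\epsilon\,\omega_r\big(y_r-c_r+|p_R(r^\circ)|\big)+O(\epsilon^2).
\]
\item The unit of an edge $\{i,j\}$ has the sign of $p_R(i)+p_R(j)$. This sum is nonzero, since either its two terms have the same strict sign or exactly one of them vanishes.
\end{itemize}
Let $s_j$ and $s_{ij}$ be $1$ if the corresponding unit is active, and $0$ otherwise. These values are constant on the ball. They satisfy $s_i=s_j=s_{ij}$ on every edge except the $d$ edges $\{r,r^*\}$. On those, $s_{rr^*}=s_{r^*}$ and $s_r-s_{r^*}=-\omega_r$.

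We now expand \eqref{eq:Feps} in powers of $\epsilon$ and group the terms by edges. For the first-order term, this is the discrete Green identity. We obtain that
\begin{align*}
F_\epsilon(p)={}&\sum_{\{i,j\}}\big((s_i-s_{ij})a_i+(s_j-s_{ij})a_j\big)u_{ij}\\
&+\epsilon\sum_{\{i,j\}}(s_i-s_j)(a_jv_i-a_iv_j)-\epsilon^2\sum_js_j\bar a_j\bar v_j.
\end{align*}
Only the edges $\{r,r^*\}$ contribute to the first two sums. With $a_r=-\epsilon\omega_ry_r$ and $a_{r^*}=\omega_rc_r+O(\epsilon)$, this gives
\[
\epsilon^{-1}F_\epsilon(p)=\sum_{r\in R}(y_ru_{rr^*}-c_rv_r)+O(\epsilon).
\]
On the ball, the left-hand side is an affine function of $y$. It converges uniformly to an invertible affine map that vanishes at the center. For small $\epsilon$, it is therefore invertible and has a zero in the interior of the ball.

The zeros that come from different sets $R$ have different limits $p_R$. Those that come from different markings of the same set differ in the sign of some $p(r)$. Hence, all these zeros are distinct.
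\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relu}]
We choose the last layer as in the proof of Theorem \ref{th:maxout}, which only required that $W_L>d$. By Lemmas \ref{lm:compose} and \ref{lm:feasible}, it remains to choose the vectors $u_{ij}$ in a layer of width $W$ and to count the feasible marked sets. We take $q=\lfloor(W-3)/2\rfloor$.

\emph{Choice of the vectors.} The factor in \eqref{eq:relu} vanishes for $W<16$, so we assume that $W\geq16$. Let $\nu(j)$ be the exponent of $2$ in the integer $j\geq1$. For $\delta\in(0,1)$ and $b\geq0$, put $\delta_b=\delta^{d^{-b}}$, so that $\delta_b=\delta_{b+1}^d<\delta_{b+1}$. Define
\[
\tau_j=\sum_{i=1}^j\delta_{\nu(i)},\qquad u_{j,j+1}=(1,\tau_j,\ldots,\tau_j^{d-1}),\qquad j=0,\ldots,q.
\]
Let $R\subset[q]$ have $d$ elements and let $b=\max_{r\in R}\nu(r)$. We say that $R$ is \emph{separated} if a multiple of $2^{b+1}$ lies strictly between any two of its elements.

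We claim that, for small $\delta$, all $2^d$ markings of a separated set are feasible. The vector $u_{rr^*}$ has the parameter $\tau_{r-1}$ or $\tau_r$. These $d$ parameters lie in $[0,q]$, and any two of them differ by at least $\delta_{b+1}$. By the Lagrange formula, the Vandermonde matrix with columns $u_{rr^*}$ has an inverse of norm $O(\delta_{b+1}^{-(d-1)})$, where the constant depends only on $q$ and $d$. Moreover, $\tau_r-\tau_{r-1}\leq\delta_b$, so that $v_r=2u_{rr^*}+O(\delta_{b+1}^d)$. The solution of \eqref{eq:system} is thus $y_r=2c_r+O(\delta_{b+1})$. Since $c_r$ does not depend on $\delta$, the claim follows. We fix a $\delta$ that suits all separated sets, and we choose $\epsilon$ afterward.

\emph{Count of the separated sets.} Draw $r_1,\ldots,r_d$ independently and uniformly from $[q]$, and let $b=\max_k\nu(r_k)$. No $r_i$ is a multiple of $2^{b+1}$. Hence, if the integers $\lfloor r_i/2^{b+1}\rfloor$ are pairwise distinct, then the $r_i$ form a separated set of $d$ elements. Failure therefore requires an index $k$ and a pair $\{i,j\}$ with $i\neq j$ such that
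\[
\lfloor r_i/2^{\nu(r_k)+1}\rfloor=\lfloor r_j/2^{\nu(r_k)+1}\rfloor.
\]
One index of the pair, say $j$, differs from $k$. Conditionally on all variables but $r_j$, this event has probability at most $2^{\nu(r_k)+1}/q$. In addition,
\[
\sum_{r=1}^q2^{\nu(r)}=q+\sum_{a\geq1}2^{a-1}\lfloor q/2^a\rfloor\leq q+\frac q2\log_2q,
\]
so that the expectation of $2^{\nu(r_k)+1}$ is at most $\log_2(4q)$. By the union bound, the number of feasible marked sets is at least
\[
\frac{(2q)^d}{d!}\left(1-d\binom d2\frac{\log_2(4q)}{q}\right)_+.
\]
Since $W-4\leq2q\leq W$ and $W\geq16$, we have that
\[
(2q)^d\geq W^d\Big(1-\frac{d\log_2W}{W}\Big)_+,\qquad
d\binom d2\frac{\log_2(4q)}{q}\leq\frac53\,d^2(d-1)\frac{\log_2W}{W}.
\]
As $d+\frac53d^2(d-1)\leq2d^3$, this proves \eqref{eq:relu}.

\emph{The case $d=2$.} We take instead $u_{j,j+1}=(1,j+\frac12)$, so that $v_r=2(1,r)$ for $r\in[q]$. Let $R=\{r,s\}$ with $D=s-r\geq2$, and write $r^*=r+\sigma$ and $s^*=s+\sigma'$. Then, $c_r=D-\sigma$ and $c_s=D+\sigma'$. The determinant of $(u_{rr^*},u_{ss^*})$ is $\Delta=D+(\sigma'-\sigma)/2>0$, and \eqref{eq:system} yields
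\[
\Delta\,(y_r-c_r)=(D-\sigma)\Big(D+\frac{\sigma+\sigma'}2\Big)+\sigma'(D+\sigma').
\]
For $\sigma'=1$, both terms are positive. For $\sigma'=-1$, the right-hand side equals $(D-1)^2$ if $\sigma=1$ and $D(D-1)$ if $\sigma=-1$. Thus, $y_r>c_r$, and the reflection of the path gives $y_s>c_s$. All $4\binom{q-1}2$ marked sets are therefore feasible. For odd $W\geq9$, their number is $(W-5)(W-7)/2$.
\end{proof}

\section{Proof of the Improved Upper Bound}\label{ap:upper}

\begin{proof}[Proof of Proposition \ref{pr:parity}]
Let $H_k=\{h_k=0\}$, and let $F_C$ be the affine piece of $F$ on a cell $C$, with linear part $J_C$. We call $C$ \emph{good} if it contains a zero of $F$, denoted by $x_C$, and \emph{bad} otherwise. Let $s$ be the number of bad cells. The arrangement has $\binom{n-1}2$ bounded cells. Its $2n$ unbounded cells are ordered cyclically at infinity, and two of them at cyclic distance $i\leq n$ differ in the signs of exactly $i$ functions $h_k$. Those at distance $n$ are called \emph{opposite}.

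As a vector $\xi$ makes a half-turn, the number of indices with $\xi^Tv_k>0$ moves by unit steps from some value $a$ to $n-a$. We can thus fix $\xi$ such that no $\xi^Tv_k$ vanishes and exactly $(n-1)/2$ of them are positive. We color $H_k$ and its edges by the sign of $\xi^Tv_k$. A vertex is \emph{mixed} if its two lines have different colors, and it is \emph{clean} if its four cells are good. There are $(n^2-1)/4$ mixed vertices. We shall bound the number of clean mixed vertices from below and from above.

We use the following fact twice. Points chosen inside distinct edges of a cell are, in boundary order, in convex position. An affine function that vanishes at none of them therefore changes sign at most twice along them, even cyclically.

\emph{Step 1: Adjacent cells.} Let $C$ and $C'$ share an edge on $H_k$. On $C'$, we have that $F=F_C+|h_k|v_k$. If $C'$ is good, then
\begin{equation}\label{eq:neighbor}
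F_C(x_{C'})=-|h_k(x_{C'})|\,v_k.
\end{equation}
Suppose that $C$ is good as well. The segment $[x_C,x_{C'}]$ crosses the relative interior of the common edge at a point $z_k$, and \eqref{eq:neighbor} gives
\begin{equation}\label{eq:edge}
J_C(z_k-x_C)=J_{C'}(z_k-x_{C'})=F(z_k)=-\lambda v_k\qquad\text{for some }\lambda>0.
\end{equation}
The vectors $z_k-x_C$ and $z_k-x_{C'}$ are negatively proportional, while $J_C$ and $J_{C'}$ agree on the direction of $H_k$. Hence, $\det J_C$ and $\det J_{C'}$ have opposite signs. In other words,
\[
\chi(C)=\sign(\det J_C)\prod_{k=1}^n\sign(h_k|_C)
\]
takes the same value on adjacent good cells.

\emph{Step 2: At most $10s$ mixed vertices are not clean.} The adjacency graph of the cells is planar and bipartite. Thus, at most $2s$ edges separate two bad cells, and they have at most $4s$ endpoints. Any other vertex that is not clean joins two consecutive edges of a bad cell $C$, both of which are shared with good cells. It suffices to show that the edges that $C$ shares with good cells change color at most six times in boundary order.

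For such an edge on $H_k$, let $D_k$ be the union of its relative interior and of the neighboring cell. Orient all the $h_l$ to be positive on $C$. Then, $D_k$ is the convex set where $h_k\leq0$ and $h_l>0$ for all $l\neq k$. A line meets at most two of these sets. Indeed, given three collinear points in three of them, with the middle one in $D_k$, the function $h_k$ would be positive at the outer two and nonpositive in between.

Apply this to the line $\{\xi^TF_C=0\}$. For all but at most two of the edges, $\xi^TF_C$ has a constant strict sign on $D_k$. By \eqref{eq:neighbor}, this sign is opposite to the color of $H_k$. These edges thus change color at most twice. Reinserting the two others adds at most four changes.

\emph{Step 3: A good cell has at most two clean mixed vertices.} Consider the edges that a good cell $C$ shares with good cells. By \eqref{eq:edge}, the color of each is opposite to the sign of $\xi^TF_C(z_k)$. Their sequence therefore changes color at most twice. Each clean mixed vertex of $C$ accounts for one change.

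\emph{Step 4: Opposite cells.} Let $C$ and $\tilde C$ be opposite cells with $\chi(C)=\chi(\tilde C)$. Assume that they are good, and that so are the cells across their infinite edges. We claim that $C$ and $\tilde C$ have at most two clean mixed vertices in total.

Their recession cones are opposite. When traversed counterclockwise, both boundaries therefore begin on the same line $H_k$ and end on the same line $H_l$. The two sequences of Step 3 include these infinite edges. If $H_k$ and $H_l$ have different colors, then each sequence has exactly one change, and the claim holds.

If $H_k$ and $H_l$ have the same color, then each sequence has zero or two changes. Suppose that both have two. They then contain edges of the other color, on lines $H_j$ and $H_{j'}$, respectively. Seen from $x_C$, the points $z_k,z_j,z_l$ are in counterclockwise order. By \eqref{eq:edge}, the cyclic orientation of the directions $(v_k,v_j,v_l)$ is $\sign\det J_C$. Likewise, that of $(v_k,v_{j'},v_l)$ is $\sign\det J_{\tilde C}$. These orientations are equal because $v_k$ and $v_l$ lie in one open half-plane, while $v_j$ and $v_{j'}$ lie in the opposite one. On the other hand, $C$ and $\tilde C$ differ in all $n$ signs and $n$ is odd, so that $\chi(C)=\chi(\tilde C)$ forces the determinants to have opposite signs. This contradiction proves the claim.

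\emph{Step 5: Step 4 applies to all but at most $4s$ opposite pairs.} Let $X$ be the union of the closures of the bad cells. Let $X_i$ be its connected components, where $X_i$ contains $s_i$ bad cells. Two cells whose closures meet differ in at most two signs. Hence, if $X_i$ contains an unbounded cell $C_i$, then all its unbounded cells lie within cyclic distance $2s_i-2$ of $C_i$. We call an unbounded cell \emph{exceptional} if it lies within cyclic distance $2s_i-1$ of some $C_i$, where one $C_i$ is chosen in each unbounded component. There are at most $4s$ exceptional cells. Every other unbounded cell is good, as are the two cells across its infinite edges.

Take a circle that encloses all vertices, and two points on it that lie in non-exceptional cells. For each $i$, one of the two arcs between these points avoids $X_i$. We now use the Phragm\'en--Brouwer property of the plane: if neither of two disjoint closed sets separates two points, then their union does not separate them. (It follows from the Mayer--Vietoris sequence of the two complements, since the first homology group of $\R^2$ is trivial.) By induction, our two points lie in the same component of $\R^2\setminus X$.

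All the cells around a point of $\R^2\setminus X$ are good. By Step 1, $\chi$ thus defines a locally constant function on $\R^2\setminus X$. It follows that all non-exceptional unbounded cells have the same value of $\chi$. Step 4 therefore applies to every opposite pair without an exceptional member.

\emph{Step 6: Double counting.} Each clean mixed vertex belongs to four good cells. By Steps 3 to 5, a bounded cell has at most two such vertices. An opposite pair also has at most two, except for at most $4s$ pairs that have at most four. Together with Step 2, this gives
\[
4\Big(\frac{n^2-1}4-10s\Big)\leq2\binom{n-1}2+2n+8s=n^2-n+2+8s,
\]
which is the announced inequality $n-3\leq48s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $\beta=\beta^2_W(2)=1+W+\binom W2$, so that $U=\beta^L$. A convex partition with two regions consists of two half-spaces. By continuity, a unit of complexity at most $2$ therefore has the form $a+c\,h_+$, where $a$ and $h$ are affine and $c\in\R$.

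\emph{Two layers.} A two-layer NN on $\R^2$ is affine on each set where it is prescribed which of the functions
\[
h_k\quad(k\in[W]),\qquad g_i=a_i+\sum_{k=1}^Wc_{ik}(h_k)_+\quad(i\in[W])
\]
are positive. Here, $h_k$ and $a_i$ are affine, and $g_i$ is the argument of the positive part in the $i$th unit of the second layer. These sets are convex. The number of convex linear regions is thus at most the number of positivity patterns that occur.

Choose one point for each pattern. Lower the constant terms of the $a_i$ slightly, and then those of the $h_k$ by a much smaller amount. The chosen points keep their patterns, and none of the functions vanishes at them any longer. Their patterns then survive any further small perturbation of $(h_k,a_i,c_{ik})$. It therefore suffices to count the strict sign patterns for generic parameters. In particular, we may assume the following.
\begin{itemize}
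\item The lines $\{h_k=0\}$ are in general position.
\item For each of their $\beta$ cells, the zero lines of the corresponding affine pieces of $g_1,\ldots,g_W$ are in general position.
\item For each pair $i<j$, the vectors $(c_{ik},c_{jk})$, $k\in[W]$, are pairwise linearly independent.
\end{itemize}
Lines in general position cut an open convex set into $1+n_1+n_2$ parts, where $n_1$ lines meet the set and $n_2$ crossings lie in it. By Proposition \ref{pr:parity} applied to $F=(g_i,g_j)$, each pair $i<j$ has a crossing in at most $\beta-(W-3)/48$ cells. The number of patterns is thus at most
\[
\beta(1+W)+\binom W2\Big(\beta-\frac{W-3}{48}\Big)=\beta^2-\binom W2\frac{W-3}{48}.
\]
For $W\geq5$, we have that $W(W-3)\geq\binom W2\geq\frac58\beta$. The subtracted term is then at least $\frac{25}{64}\cdot\frac{\beta^2}{48W}\geq\frac{\beta^2}{125W}$.

\emph{Arbitrary depth.} Suppose that $f_\ell\circ\cdots\circ f_1$ equals an affine map $A$ on a convex region. Then, $f_{\ell+2}\circ f_{\ell+1}\circ A$ is a two-layer NN on $\R^2$ of the above type. The next two layers thus cut the region into at most $\beta^2(1-\frac1{125W})$ convex linear regions. We apply this $\lfloor L/2\rfloor$ times. If $L$ is odd, the remaining layer contributes a factor of at most $\beta$.
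\end{proof}

\end{document}
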